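\documentclass[a4paper,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\N}{\mathbb{N}}
\newcommand{\close}[1]{#1{\downarrow}}
\newcommand{\maxac}[1]{\lceil #1 \rceil}
\newcommand{\Vecs}{\mathrm{Vec}}
\newcommand{\Filter}{\mathrm{Filter}}

\title{Membership in Finite Downsets of Natural Vectors: One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Membership in Finite Downsets: One Coordinate at a Time}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A finite downward-closed subset of $\N^k$ can be represented by a balanced
$k$-d tree storing its $m$ maximal elements. Cadilhac, Fl\"ugel, P\'erez, and
Rao proved that, given such a tree, membership can be decided in time
$O(\min(km,k^2m^{1-1/k}))$, where $k$ is part of the input and comparing two
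numbers has unit cost. We give a simpler proof, which also yields the stronger
bound $O(km^{1-1/k})$ for the same tree and in the same model. Rather than
searching the tree, we remove from it the vectors that are too small, one
coordinate at a time, and test whether anything is left. The geometric part of
the usual analysis is then no longer needed. The bounds for union and
intersection improve accordingly.

\keywords{Antichain algorithms \and Data structures \and $k$-d trees}
\end{abstract}

\section{Introduction}

Many verification algorithms compute with downward-closed sets of natural
vectors, and store only the maximal elements of these sets. Reactive synthesis
is a prominent example~\cite{FJR11,CP23}. The basic query is membership: is a
given vector below one of the $m$ stored vectors? In dimension $k$, scanning a
list answers it in time $O(km)$. Since $k$ grows with the system being
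verified, it cannot be hidden in the constants when other data structures are
compared with lists.

Cadilhac, Fl\"ugel, P\'erez, and Rao~\cite{CFPR25} carry out such a comparison.
Their central result~\cite[Theorem 3]{CFPR25} is that $k$-d trees support
membership in time $O(\min(km,k^2m^{1-1/k}))$. The proof adapts the textbook
analysis of range searching~\cite{dBCKO08,Brass08}. It associates a region of
space with each node, and prunes the search with inclusion and intersection
tests on regions. It then charges each visited node to a face of the query
orthant that cuts its region, and counts the regions cut by each face. This
gives $O(km^{1-1/k})$ visited nodes, and a further factor $k$ is paid to
compare vectors at the leaves.

A bound linear in $k$ has been stated before. Lee and Wong~\cite{LW77} give
$O(km^{1-1/k})$ for region queries, and Chan~\cite{Chan19} mentions the same
bound. Cadilhac et al., who pay for each comparison of coordinates, report that
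they could not recover it~\cite[footnote 6]{CFPR25}. For other trade-offs, see
the covering sharing trees of Delzanno et al.~\cite{DRB04} and the diagrams of
Lairez et al.~\cite{LMT26}. The latter give much faster queries on
upward-closed sets, but may use exponential space.

\paragraph{Our contributions.}
We give a short proof that, on the tree and in the model of~\cite{CFPR25},
membership takes time $O(km^{1-1/k})$. This implies their theorem for all $k$
and $m$. The idea is to treat the condition $\vec u\le\vec v$ as $k$ separate
conditions $u_i\le v_i$. Imposing one of them on a $k$-d tree leaves a $k$-d
tree that is no taller, so we can impose them one after the other. Each pass is
a recursion with constant work per call, which branches in two except on every
$k$-th level. Counting its calls is the whole analysis: there are no regions,
no tests on regions, and no charging argument.

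The ingredients are classical. The count is the one behind Bentley's analysis
of partial-match queries~\cite{Bentley75}, and it also appears
in~\cite{Brass08,CFPR25}. A pass computes one half of a \emph{split}, an
operation that van Kreveld and Overmars~\cite{vKO91} and Duch et
al.~\cite{DEM98} study for dynamic variants of $k$-d trees. We keep the input
intact by path copying~\cite{DSST89}. What we add is the use of $k$ successive
splits as the query algorithm, and the proof that results from it.

\section{Preliminaries}

For $\vec u,\vec v\in\N^k$, we write $\vec u\le\vec v$ if $u_i\le v_i$ for all
$1\le i\le k$, and $\vec u<\vec v$ if moreover $\vec u\ne\vec v$. The
\emph{downward closure} of $V\subseteq\N^k$ is
$\close V=\{\vec u\in\N^k\mid \exists\vec v\in V,\ \vec u\le\vec v\}$, and $V$
is a \emph{downset} if $V=\close V$. An \emph{antichain} is a set in which no
two elements satisfy $\vec u<\vec v$. For finite $V$, the maximal elements of
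$V$ form an antichain $\maxac V$ with the same downward closure as $V$.

\paragraph{Antichain algorithms.}
Downsets are represented by antichains, which we take to be nonempty, the empty
case being trivial. The \emph{membership problem} asks whether
$\vec u\in\close A$, given $\vec u$ and a data structure for the antichain $A$.
The \emph{union} and \emph{intersection} operations take data structures for
antichains $A$ and $B$, and return one for $\maxac{\close A\cup\close B}$ and
$\maxac{\close A\cap\close B}$, respectively.

\paragraph{Algorithm analysis.}
As in~\cite{CFPR25}, we use a random-access machine on which following a
pointer and comparing two numbers take constant time. Vectors are arrays,
handled through pointers. All constants hidden by $O(\cdot)$ are absolute, and
in particular independent of $k$. Logarithms are in base $2$.

\section{$k$-d-tree-based antichain algorithms}

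We use ordinary $k$-d trees, except that an internal node may lack one of its
children.

\begin{definition}[$k$-d tree]
A \emph{$k$-d tree} is either the empty tree $\bot$ or a binary tree whose
leaves store distinct vectors of $\N^k$. We write $\Vecs(T)$ for the set of
vectors stored in a subtree $T$. An internal node at depth $j$ is a tuple
$(d,\mu,L,R)$ with \emph{direction} $d=(j\bmod k)+1$, \emph{label} $\mu\in\N$,
and subtrees $L$ and $R$, not both $\bot$, such that
\begin{equation}\label{eq:order}
  v_d\le\mu \text{ for all } \vec v\in\Vecs(L)
  \qquad\text{and}\qquad
  v_d\ge\mu \text{ for all } \vec v\in\Vecs(R).
\end{equation}
\end{definition}

\noindent
The root has depth $0$, and the \emph{height} is the largest depth of a node
(or $0$ for $\bot$). Note that $\Vecs(T)=\emptyset$ if and only if $T=\bot$.

\subsection{Growing $k$-d trees}

The \emph{balanced} $k$-d tree of a set of $m$ vectors is built by the usual
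median rule, as in~\cite{CFPR25}. A single vector becomes a leaf. Given
$p\ge2$ vectors and the current direction $d$, the $\lceil p/2\rceil$ vectors
with the largest $d$-th coordinates go to the right, with ties broken by
position, and the others go to the left. The label is the least $d$-th
coordinate on the right, so~\eqref{eq:order} holds. Both halves are then
treated recursively.

The resulting tree has height $\lceil\log m\rceil$. An element of given rank
among $p$ can be selected in time $O(p)$~\cite{BFPRT73}, so each level takes
time $O(m)$, and the construction takes time $O(m\log m)$ for $m\ge2$.

\subsection{The membership problem}

Algorithm~\ref{alg:filter} removes from a tree the vectors whose $i$-th
coordinate is below a threshold $a$. It does not modify its input: $L$ and $R$
are local variables, and untouched subtrees are shared with the output.

\begin{algorithm}
\caption{$\Filter(T,i,a)$}\label{alg:filter}
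\begin{algorithmic}[1]
\If{$T=\bot$} return $\bot$ \EndIf
\If{$T$ is a leaf storing $\vec v$} return $T$ if $v_i\ge a$, and $\bot$ otherwise \EndIf
\State $(d,\mu,L,R)\gets T$
\If{$d\ne i$}
  \State $L\gets\Filter(L,i,a)$, \ $R\gets\Filter(R,i,a)$
\ElsIf{$\mu<a$}
  \State $L\gets\bot$, \ $R\gets\Filter(R,i,a)$ \label{line:drop}
  \Comment{All of $L$ is dropped}
\Else
  \State $L\gets\Filter(L,i,a)$ \label{line:keep}
  \Comment{All of $R$ is kept}
\EndIf
\State Return $\bot$ if $L=R=\bot$, and a new node $(d,\mu,L,R)$ otherwise
\label{line:return}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:filter}
Let $k\ge2$, $1\le i\le k$, and $a\in\N$, and let $T$ be a $k$-d tree of height
at most $h$. Then $\Filter(T,i,a)$ returns, in time $O(2^{(1-1/k)h})$, a $k$-d
tree of height at most $h$ that stores $\{\vec v\in\Vecs(T)\mid v_i\ge a\}$.
\end{lemma}

\begin{proof}
The output is $T$ with some subtrees removed, and line~\ref{line:return} leaves
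no internal node childless. It is thus a $k$-d tree of height at most $h$. It
stores the claimed set by induction on subtrees: by~\eqref{eq:order}, the
vectors dropped on line~\ref{line:drop} satisfy $v_i\le\mu<a$, and those kept
on line~\ref{line:keep} satisfy $v_i\ge\mu\ge a$.

Each call does constant work and makes at most two recursive calls, and only
one at a node of direction $i$. Direction $i$ occurs once in every $k$
consecutive levels. Hence, the number of calls at depth $j\le h$ is at most
$2^{j-\lfloor j/k\rfloor}\le 2q^j$, where $q=2^{1-1/k}\ge\sqrt2$. The total
number of calls is at most
\[
  \sum_{j=0}^{h}2q^j\;\le\;\frac{2q^h}{1-1/\sqrt2}\;\le\;7q^h.
\]
This is the claimed bound.\qed
\end{proof}

\begin{theorem}\label{thm:membership}
Given the balanced $k$-d tree of an antichain $A\subset\N^k$ with $m$ elements,
membership in $\close A$ can be decided in time $O(km^{1-1/k})$. In particular,
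it can be decided in time $O(\min(km,k^2m^{1-1/k}))$.
\end{theorem}

\begin{proof}
If $k=1$, then $m=1$ and one comparison suffices. Otherwise, let $T_0$ be the
given tree and $\vec u$ the query, and compute
\[
  T_i=\Filter(T_{i-1},i,u_i)\qquad\text{for } i=1,\dots,k.
\]
By Lemma~\ref{lem:filter}, $T_k$ stores $\{\vec v\in A\mid\vec u\le\vec v\}$,
so $\vec u\in\close A$ if and only if $T_k\ne\bot$. Every $T_i$ has height at
most $h=\lceil\log m\rceil$, and $2^h\le2m$, so each of the $k$ passes takes
time $O(m^{1-1/k})$. Finally, $km^{1-1/k}$ is at most both $km$ and
$k^2m^{1-1/k}$.\qed
\end{proof}

The binary operations also need \emph{strict membership}, which asks whether
some stored vector $\vec v$ satisfies $\vec u<\vec v$. For $k\ge2$, the proof
above does not use that $A$ is an antichain, so we can compute $T_k$ for any set
of $m$ vectors. If $T_k=\bot$, the answer is no. Otherwise, we walk down from
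its root. If we meet a node with two nonempty subtrees, then two distinct
vectors are at least $\vec u$, and the answer is yes. If not, we arrive at the
only leaf, and test whether its vector differs from $\vec u$. This adds time
$O(k+\log m)$, and $\log m=O(m^{1-1/k})$ for $k\ge2$.

\begin{corollary}\label{cor:strict}
For $k\ge2$, strict membership can be decided in time $O(km^{1-1/k})$ on the
balanced $k$-d tree of any set of $m$ vectors.
\end{corollary}

\subsection{The union operation}

We reduce union and intersection to membership as in~\cite{FJR11,CFPR25}, and
include the arguments for completeness. Let $A,B\subset\N^k$ be antichains with
$m$ and $n$ elements, where $m\le n$. For $k=1$ both are singletons and both
operations take constant time, so assume $k\ge2$.

The antichain to compute is $\maxac{A\cup B}$. Since $A$ and $B$ are
antichains, an element of $B$ belongs to it if and only if it is not strictly
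below an element of $A$. An element of $A\setminus B$ belongs to it if and only
if it is not in $\close B$. We can therefore list $\maxac{A\cup B}$ without
repetition by keeping the elements of $A\setminus\close B$, and the elements of
$B$ for which strict membership in the tree of $A$ fails. By
Theorem~\ref{thm:membership} and Corollary~\ref{cor:strict}, this takes time
$O(kmn^{1-1/k}+knm^{1-1/k})$, and the second term dominates because $m\le n$.
The output tree has at most $2n$ leaves, so it is built in time
$O(n+n\log n)$.

\begin{theorem}
Given the balanced $k$-d trees of two antichains of sizes $m\le n$, the union
operation can be carried out in time $O(knm^{1-1/k}+n\log n)$.
\end{theorem}

\subsection{The intersection operation}

A vector is below both $\vec v$ and $\vec w$ exactly when it is below their
coordinate-wise minimum $\vec v\sqcap\vec w$. So the antichain to compute is
$\maxac M$, where $M=\{\vec v\sqcap\vec w\mid\vec v\in A,\ \vec w\in B\}$.

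Put $N=mn$. We list the $N$ minima, remove duplicates by a lexicographic merge
sort, and build the balanced tree of $M$, all in time $O(kN+kN\log N)$. One
strict membership query per element of $M$ then identifies $\maxac M$, in total
time $O(kN^{2-1/k})$ by Corollary~\ref{cor:strict}. Last, we build the tree of
$\maxac M$ in time $O(N+N\log N)$. Since $\log N=O(N^{1-1/k})$ for $k\ge2$, the
bound for the queries absorbs the other terms.

\begin{theorem}
Given the balanced $k$-d trees of two antichains of sizes $m$ and $n$, the
intersection operation can be carried out in time $O(k(mn)^{2-1/k})$.
\end{theorem}

\subsection{Discussion: Theory}

The table compares our bounds with the $k$-d tree bounds
of~\cite[Theorems 3--5]{CFPR25}, for $m\le n$.

\begin{center}
\small
\begin{tabular}{l|l|l}
\textbf{Operation} & \textbf{Cadilhac et al.} & \textbf{This paper}\\
\hline
Membership & $O(\min(km,k^2m^{1-1/k}))$ & $O(km^{1-1/k})$\\
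Union & $O(kn\min(m,km^{1-1/k})+n\log n)$ & $O(knm^{1-1/k}+n\log n)$\\
Intersection & $O(kmn\min(mn,k(mn)^{1-1/k}))$ & $O(k(mn)^{2-1/k})$
\end{tabular}
\end{center}

\noindent
The saving comes from the leaves. The search of~\cite{CFPR25} may compare all
$k$ coordinates at each leaf it reaches, whereas our $i$-th pass compares only
the $i$-th. As a result, the membership bound is below the $O(km)$ bound for
lists by a factor of $m^{1/k}$, rather than $\max(1,m^{1/k}/k)$. The bounds
begin to separate when $m$ exceeds $2^k$, rather than $2^{k\log k}$.

Filtering has two practical drawbacks. A query allocates up to
$O(km^{1-1/k})$ temporary nodes, which are discarded afterwards, and a positive
answer is known only after the last pass. Our claims concern worst-case running
time only, and we have not evaluated the algorithm experimentally.

\section{Conclusion}

A membership query on a balanced $k$-d tree can be answered by $k$
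one-coordinate filters, each taking time $O(m^{1-1/k})$. This gives a short
proof of the theorem of Cadilhac et al., with a bound that is linear in the
dimension even when every comparison of coordinates is counted. It remains to
be seen whether filtering helps in synthesis tools, where the antichains
reported in~\cite{CFPR25} are mostly small relative to their dimension.

\end{document}
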